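# No Way Around the Stairs: Learning from Correlated Latent Variables Is Inherently Sequential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlations between latent variables let stochastic gradient descent (SGD) find directions hidden in higher-order cumulants, because each direction it learns exposes the next. Is this step-by-step progress a limitation of gradient descent, or a property of the data? We give two explicit mixed cumulant models on which a single neuron trained by online SGD learns from $d^{1+\varepsilon}$ samples. We then prove that a fast parallel learner for either model would break the hardness of the underlying single-spike problem, or else parallelise every polynomial-time computation. The first model is a vanishing perturbation of the spiked cumulant model and is learnt by a spherical ReLU perceptron. Its lower bound holds up to $d^{2-\varepsilon}$ samples. In the second, SGD reaches vanishing test error, while every learner with polynomial work and polylogarithmic parallel time stays at chance level, assuming the hardness of worst-case lattice problems and $\mathsf P\not\subseteq\mathsf{NC}/\mathrm{poly}$. The lower bounds cover arbitrary algorithms that see the raw samples and know the law of the latent variables.

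## 1 Introduction

A direction that appears only in the higher-order cumulants of $d$-dimensional data is expensive to find. For a spike in the fourth cumulant, efficient algorithms are believed to need about $d^2$ samples (Székely et al., 2024). If the latent variable along the spike has a fine periodic structure, no polynomial number of samples suffices unless worst-case lattice problems are easy (Bruna et al., 2021).

Bardone and Goldt (2024) identified a way past such barriers. When the latent variable of a hard direction is correlated with that of an easy one, a single neuron weakly recovers both from nearly linearly many samples. With many latent variables this suggests a long chain, in which each direction is found with the help of earlier ones.

Such a chain saves samples but takes many consecutive steps. One might hope to avoid that cost, since the whole data set is available from the start. A wide network, a large batch or a spectral method might extract all the directions together. We therefore ask:

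> *Can the benefit of correlated latent variables be obtained without learning them one after another?*

We show that in general it cannot, under standard hardness assumptions. **For explicit latent laws that a single neuron learns quickly, any fast parallel learner would yield fast parallel circuits for all of polynomial time.**

## 2 Results and insights: an informal overview

### 2.1 The staircase model

Let $U=(u_1,\dots,u_r)$ be a uniformly random orthonormal frame in $\mathbb R^d$. A sample consists of a label $y=\pm1$ and an input
$$x=Uz+(I-UU^\top)g,\qquad g\sim\mathcal N(0,I_d),$$
where $z\in\mathbb R^r$ holds the latent variables. The target direction is $v=u_r$.

Fix a non-Gaussian law $\mu$ with second moment at most 2 and density at most $\mathrm{poly}(d)$. A latent has *level* $\tau\in[0,1]$ if it is distributed as $\tau\zeta+\sqrt{1-\tau^2}\,g'$, with $\zeta\sim\mu$ and $g'\sim\mathcal N(0,1)$ independent. Fix a lag $\ell\ge3$ and set $r=\ell^5$. The *parents* of stair $j$ are
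$$P(j)=\{j-1,\ j-\ell\}\cap\{1,\dots,r\}.$$
The law of $(y,z)$ is a finite mixture of two kinds of component.

- **Plain components.** The label and the levels $\tau_1,\dots,\tau_r$ are drawn from a finitely supported law. The latents are then drawn independently at these levels.
- **The link to stair $j$.** The label is uniform, and each parent $a$ receives an independent uniform *switch* $s_a=\pm1$. Given these, the latents are independent. A parent has level 1 if $s_a=1$ and level 0 otherwise. The latent $z_j$ has density
$$\Big(1+\tfrac14\,y\,\psi_j(z)\prod_{a\in P(j)}s_a\Big)\varphi(z), \tag{1}$$
where $\varphi$ is the standard Gaussian density, $|\psi_j|\le1$ and $\int\psi_j\varphi=0$. All other latents have fixed levels.

One plain component is called the *bulk*. In it, $y$ is uniform, $z_r$ has level 1 if $y=1$ and level 0 if $y=-1$, and the other levels are fixed. The bulk is the classification task to be learnt. In our examples it has weight $1-o(1)$.

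### 2.2 A single neuron goes down the stairs

The first link has no switches, so it exposes $u_1$. A learner that knows the parent directions of stair $j$ can partly read their switches. The bias in (1) then becomes visible and points to $u_j$. Propositions 1 and 2 show that online SGD follows this chain to its end, without being told anything about its structure.

### 2.3 Skipping stairs would parallelise every computation

The staircase has a regular wiring and encodes no computation. However, it is hard to distinguish from data that do.

Take any Boolean circuit laid out along the stairs, and give each stair two directions, one for each value of its gate. The links can be arranged so that the directions carrying the correct values form a copy of the staircase. The remaining directions are never exposed, and can be erased one at a time without an efficient observer noticing. These data can be generated without evaluating the circuit, and their labels are learnable exactly when the circuit outputs 1.

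A learner for the staircase therefore evaluates arbitrary circuits, in essentially its own parallel time. This adapts a cryptographic argument of Bitansky et al. (2016), which we discuss in Section 4.2.

## 3 Rigorous analysis: samples and parallel time

### 3.1 Learning with a single neuron

We train $x\mapsto\sigma(w\cdot x)$ on the correlation loss $1-y\sigma(w\cdot x)$, with one fresh sample per step and step size $\eta=\delta/d$. We have not optimised any exponent.

**The Rademacher staircase.** Fix $\beta>0$, and let $\mu$ be the law of $(\sqrt\beta\,\nu+g')/\sqrt{1+\beta}$, with $\nu=\pm1$ uniform. All unspecified levels are zero, so the bulk is exactly the spiked cumulant model used by Bardone and Goldt. Put $\theta=(r\log d)^{-2}$ and add the following components.

- Link $j$ has weight $K_{|P(j)|}\theta^{68-4|P(j)|}$ and $\psi_j(z)=(-1)^{|P(j)|}(e^{-1/2}-\cos z)/2$.
- Each $j<r$ has a plain component of weight $K\theta^{58}$, called its *brake*. It draws $i\sim\mathrm{Bin}(6,1/2)$ and sets $y=-(-1)^i$ and $\tau_j=\sqrt{i/6}$.

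The positive constants $K_0,K_1,K_2,K$ depend only on $\beta$ and are fixed in Appendix B.1. The bulk takes the remaining weight. The first link acts as a covariance spike, and the brakes stop intermediate overlaps from growing too large.

**Proposition 1.** *Let $r\le d^{1/6}$ and let $\sigma$ be the ReLU. On the Rademacher staircase, run spherical SGD from a uniformly random start:*
$$w_{t+1}=\frac{w_t+\eta g_t}{\|w_t+\eta g_t\|},\qquad g_t=y_t\sigma'(w_t\cdot x_t)(I-w_tw_t^\top)x_t .$$
*If $\delta=\theta^{80}$ and $n=\lceil d\theta^{-150}\rceil$, then $|w_n\cdot v|\to1$ in probability as $d\to\infty$.*

**The periodic staircase.** Let $\mu$ have density proportional to
$$\varphi(z)\sum_{i\in\mathbb Z}b^{i^2}\cos(irz),\qquad b=e^{-\pi/r^2}. \tag{2}$$
This law concentrates near the multiples of $2\pi/r$. Let $\sigma(t)=\cos t+\sin t$ and $A(t)=e^{-t^2/2}$. Define
$$\lambda(t)=Z^{-1}e^{-(t-r)^2/(2(r^4-1))}\,\mathbf 1_{[-r/4,\,5r/4]}(t),\qquad R=A*\lambda,\qquad h=R(r),$$
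with $Z$ chosen so that $R(0)=1$. The components are as follows.

- Link $j$ has weight $8r^{-2}2^{|P(j)|}(h/b)^{j-1}$ and $\psi_j(z)=\frac1{2r}\big(\int\sigma(tz)\lambda(t)\,dt-1\big)$. Non-parents before $j$ have level 1, and latents after $j$ have level 0.
- A plain component of weight $r^{-3}$ has $y=1$ and all levels 0.
- The bulk has the remaining weight $1-O(1/r)$, and its first $r-1$ latents have level 1.

**Proposition 2.** *On the periodic staircase, run $w_{t+1}=w_t+\eta y_t\sigma'(w_t\cdot x_t)x_t$ from any $\|w_0\|\le1/10$, with $\delta=r^{-29}$ and $n=dr^{50}$. Predict $+1$ exactly when $|\sigma(w_n\cdot x)-1|\le r^{-1/4}$. With probability $1-O(1/r)$, this classifier has test error $O(r^{-1/4})$.*

### 3.2 Learning in parallel

A *learner* is a randomised Boolean circuit of fan-in two. It receives $n$ labelled samples and a test input from the bulk, written with polynomially many binary digits, and outputs $\hat y=\pm1$. Its *advantage* is $\mathbb E[\hat yy]$, averaged also over $U$. Its size measures total work and its depth measures parallel time. It may depend arbitrarily on the latent law.

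The *single-spike problem* for $\mu$ in dimension $k$ asks whether i.i.d. vectors come from $\mathcal N(0,I_k)$ or from the law of $\zeta u+(I-uu^\top)g$. Here $\zeta\sim\mu$, and $u$ is a hidden uniformly random unit vector.

Our reduction is unconditional.

**Theorem 3.** *Consider any staircase model with $\ell$ large enough, and let $k\le d-2r$. Suppose that a learner of size $S$ and depth $D$ has advantage $\alpha>0$ from $n$ samples. Then at least one of the following holds.*

1. *A circuit of size $\mathrm{poly}(S,n,d,1/\alpha)$ solves the single-spike problem for $\mu$ in dimension $k$, with error $O(1/d)$, from $O(nr^2\alpha^{-2}\log d)$ samples.*
2. *Every Boolean function computed by a circuit with fewer than $\ell$ nodes, inputs included, has a circuit of size $\mathrm{poly}(S,r,1/\alpha)$ and depth $D+O(\log(r/\alpha))$.*

The next two assumptions exclude these alternatives.

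**Assumption 1 (a single spike is hard).** No polynomial-size circuit family solves the single-spike problem with vanishing error, even along a subsequence of dimensions $k$, in the following cases:

- **(a)** the Rademacher law, from $k^{2-\varepsilon}$ samples, for any fixed $\varepsilon>0$;
- **(b)** the periodic law (2) with $r=k$, from any polynomial number of samples.

Part (a) is the low-degree prediction of Székely et al. (2024), which Bardone and Goldt take as a starting point. Part (b) is, after rescaling, homogeneous continuous LWE with frequency $k/\sqrt{2\pi}$ and noise $1/k$. Bruna et al. (2021) give a polynomial-time quantum reduction to that problem from approximating GapSVP and SIVP within polynomial factors. It applies whenever the frequency is at least $2\sqrt k$ and the ratio of frequency to noise is polynomial. Thus (b) follows from the worst-case hardness of these lattice problems for polynomial-size quantum circuits.

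**Assumption 2 (some computations are sequential).** The weak form is $\mathsf P\not\subseteq\mathsf{NC}/\mathrm{poly}$: some language in $\mathsf P$ has no circuits of polynomial size and polylogarithmic depth. The strong form replaces polylogarithmic depth by $O(N^{c_0})$, for input length $N$ and some $c_0>0$.

An assumption of this kind is unavoidable. If the weak form fails, every polynomial-time learner can be parallelised.

**Theorem 4.** *Fix $\varepsilon\in(0,1/2)$ and let $\ell=\lfloor d^{\varepsilon/2000}\rfloor$. For large $d$, SGD learns both staircases from at most $d^{1+\varepsilon}$ samples, in the sense of Propositions 1 and 2. Under the weak form of Assumption 2, no circuit family of polynomial size and polylogarithmic depth does either of the following for all large $d$.*

- ***(a)** Given Assumption 1(a): on the Rademacher staircase, from $d^{2-\varepsilon}$ samples, achieve constant advantage, or output a unit vector that has constant overlap with $\pm v$ with constant probability.*
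- ***(b)** Given Assumption 1(b): on the periodic staircase, from any polynomial number of samples, achieve advantage $1/\mathrm{poly}(d)$.*

*Under the strong form of Assumption 2, both conclusions extend to depth $d^{c}$ for some $c>0$.*

| Staircase | Neuron | SGD with $d^{1+\varepsilon}$ samples | Shallow learners fail with | Hardness of one spike |
|---|---|---|---|---|
| Rademacher | spherical ReLU | recovers $v$ | $d^{2-\varepsilon}$ samples | Assumption 1(a) |
| Periodic | $\cos+\sin$ | test error $o(1)$ | $\mathrm{poly}(d)$ samples | worst-case lattice problems |

*Table 1. Positive and negative results. The negative results also use Assumption 2.*

**Remark.** The lag structure is used in Theorem 3 only to lay out circuits. That theorem and Proposition 2 otherwise need just $j-1\in P(j)\subseteq\{1,\dots,j-1\}$ and $|P(j)|\le2$ for $j\ge2$. Any gate can be computed by two such stairs. Wiring the stairs as a universal circuit (Valiant, 1976) therefore extends alternative 2 to all circuits of size $\Omega(r/\log r)$.

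## 4 Discussion: hierarchies of learning and sequential computation

### 4.1 Staircases and the number of training steps

Stepwise feature learning has been studied in teacher–student models under the name of the staircase property (Abbe et al., 2021, 2022). Dandi et al. (2024) determine which directions become visible with each large-batch gradient step, and Troiani et al. (2024) describe a related hierarchy for message passing. The estimator of Damian et al. (2025), which matches low-degree sample lower bounds, also proceeds in stages. These works leave open whether a different algorithm could do without the stages.

On our models, Theorem 4 rules this out. Consider any training procedure with $T$ steps, in which each step and the final prediction have polynomial size and polylogarithmic depth. This includes networks of polynomial width and polylogarithmic depth with standard activations, at any batch size and with any reuse of data. The procedure is a learner of depth $T\,\mathrm{polylog}\,d$. Under the strong assumptions, and in the sample ranges of Table 1, it needs $T\ge d^{\Omega(1)}$.

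A reduction is useful here because restricted frameworks can mispredict what efficient algorithms achieve. See Barzilai and Shamir (2026) for statistical queries, and Jia and Vijayaraghavan (2026) for low-degree polynomials.

### 4.2 Relation to garbled circuits and time-lock puzzles

Two keys per wire, and the removal of unused keys in topological order, come from garbled circuits (Yao, 1986; Lindell and Pinkas, 2009). Bitansky et al. (2016) showed that an encoding of a dummy computation takes long to decode if some language cannot be parallelised. Our reduction follows their logic.

The new step is to realise the encoding as i.i.d. samples from a latent variable model. The keys are hidden directions, secrecy rests on the single-spike problem, and ordinary SGD on one neuron does the decoding.

### 4.3 Further related work

**Parallel learning.** Vitter and Lin (1992) give $\mathsf P$-completeness results for learning with a prescribed hypothesis representation. Lower bounds on rounds of queries (Nemirovski, 1994; Daniely and Feldman, 2019) restrict how the algorithm accesses the problem. Our learner is unrestricted in both respects.

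For broadcasting on trees, Moitra et al. (2020) prove $\mathsf{NC}^1$-completeness of an inference problem, and Huang and Mossel (2025) interpret degree lower bounds as evidence for logarithmic depth. Ren et al. (2026) separate networks of constant and logarithmic depth. Our bound concerns the depth of the entire learning algorithm.

**Gradient descent as a computer.** Gradient methods can simulate general computations through a designed sequence of examples (Chatziafratis et al., 2019) or a designed network (Abbe and Sandon, 2020). Landscapes that reveal one coordinate at a time are also a standard tool for oracle lower bounds (Carmon et al., 2020). Here such a landscape is the population loss of one neuron on i.i.d. data.

## 5 Concluding perspectives

A vanishing fraction of samples with correlated latents can make a hard task easy for SGD. We have shown that, under the stated assumptions, this gain can require a long sequential computation, whatever the algorithm.

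Our latent laws are designed, and the proved depth exponent is small. It remains to find out whether the correlations in natural images impose a similar cost. A second question concerns chains with one parent per stair, which are too narrow to carry our reduction.

## A Proof of the lower bounds

### A.1 Laying out circuits along the stairs

A *program* is a family of functions $f_j:\{0,1\}^{P(j)}\to\{0,1\}$. Its values are $\mathrm{val}(j)=f_j\big((\mathrm{val}(a))_{a\in P(j)}\big)$, and its truth tables contain at most $4r$ bits.

**Lemma 5.** *For large $\ell$, any circuit with fewer than $\ell$ nodes is computed as $\mathrm{val}(r)$ by a program whose truth-table entries are constants or input bits.*

*Proof.* View the stairs as $\ell^4$ sweeps around a ring of $\ell$ registers. Stair $j$ reads the preceding register and the old content of its own. The first sweep loads the inputs through constant functions. Any later sweep can perform one operation $X_i\leftarrow f(X_{i-1},X_i)$ and leave the other registers unchanged.

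Keep one entry per circuit node, in consecutive registers. At least one register is free. To swap adjacent entries $X,Y$, first shift all entries after $Y$ forward by one place. Then perform
$$(X,Y,*)\to(X,Y,Y)\to(X,X\oplus Y,Y)\to(X,X\oplus Y,X)\to(X,Y,X),$$
and shift the entries before the pair forward by one place. This takes $O(\ell)$ operations.

To evaluate a gate, move its entry just after its first argument and copy that argument. Then move it just after its second argument and apply the gate. This takes $O(\ell)$ swaps per gate. Finally, copy the output around the ring. In total $O(\ell^3)$ sweeps are used. ∎

### A.2 The doubled model

Given a program, define a data model $H_0$ with $2r$ uniformly random orthonormal directions, indexed by $(j,0)$ and $(j,1)$. It has the same components and weights as the staircase, with the following changes.

- Where the staircase prescribes a level for stair $i<r$, both of its latents are drawn independently at that level. For $i=r$, the latent $(r,1)$ has the prescribed level and $(r,0)$ has level 0.
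- In link $j$, both latents of each parent $a$ have their own independent switches $s_{a,0},s_{a,1}$, which set their levels as before. A row $e\in\{0,1\}^{P(j)}$ is drawn uniformly. The latent $(j,f_j(e))$ has density
$$\Big(1+\tfrac14\,2^{|P(j)|}\,y\,\psi_j(z)\prod_{a\in P(j)}s_{a,e_a}\Big)\varphi(z), \tag{3}$$
and the other latent of stair $j$ is standard Gaussian.

The density (3) is nonnegative because $|P(j)|\le2$. Call $(j,\mathrm{val}(j))$ *active* and the other latent of stair $j$ *inactive*. Let $H_j$ be obtained from $H_0$ by replacing the inactive latents of stairs $1,\dots,j$ with fresh standard Gaussians in every sample.

**Lemma 6.**

1. *A sample of $H_{j-1}$ can be generated by first drawing the label, a level $\tau$ and all latents except the inactive one of stair $j$, and then drawing that latent independently at level $\tau$. Drawing it from $\mathcal N(0,1)$ instead gives $H_j$.*
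2. *If $\mathrm{val}(r)=1$, then $H_r$ is the staircase model, component by component. If $\mathrm{val}(r)=0$, the label of a bulk sample of $H_r$ is independent of its input and of the directions.*

*Proof.* Consider link $j$ in $H_i$ with $i\ge j-1$. Suppose that the row is wrong, meaning $e_a\ne\mathrm{val}(a)$ for some parent $a$. The latent $(a,e_a)$ has been replaced, so the switch $s_{a,e_a}$ affects the sample only through (3). Averaging over this switch turns (3) into $\varphi$. On a wrong row, both latents of stair $j$ are therefore standard Gaussians independent of the rest of the sample.

On the correct row, the inactive latent of stair $j$ is Gaussian by definition. So part 1 holds for link $j$ with $\tau=0$. In every other component, that latent has a prescribed level or a level set by its switch, and nothing else depends on its value. This proves part 1.

In $H_r$, the inactive directions merge with the Gaussian noise, and the active ones form a uniformly random frame. The correct row has probability $2^{-|P(j)|}$, so averaging over rows turns (3) into (1). If $(r,1)$ is active, all levels agree with those of the staircase. Otherwise, both latents of stair $r$ are Gaussian in the bulk, and no bulk level depends on $y$. ∎

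### A.3 Proof of Theorem 3

Run the learner on $n$ samples and one bulk test point from $H_j$, and let $a_j(f)=\mathbb E[\hat yy]$. By Lemma 6, $a_r(f)=\alpha$ if $\mathrm{val}(r)=1$, and $a_r(f)=0$ otherwise.

**Case 1: $|a_{j-1}(f)-a_j(f)|>\alpha/(3r)$ for some $f$ and $j$.** We build a test for the single-spike problem, with $f$ and $j$ hard-wired. Draw a Haar orthogonal $d\times d$ matrix. Assign its first $2r-1$ columns to all latents except the inactive one of stair $j$.

For each of the $n+1$ samples, draw these latents, the label and $\tau$ as in Lemma 6. Take a fresh vector from the single-spike instance, and pad it with Gaussians to obtain $x'\in\mathbb R^{d-2r+1}$. Use $\tau x'+\sqrt{1-\tau^2}\,g$, with fresh Gaussian $g$, as the coordinates along the remaining columns.

If the instance has a spike, the resulting $2r$ directions form a uniformly random frame, whatever that spike is, and the data follow $H_{j-1}$. Otherwise they follow $H_j$. Repeat the experiment $O(r^2\alpha^{-2}\log d)$ times with fresh vectors and fresh randomness. By Hoeffding's inequality, a threshold on the average of $\hat yy$ decides the instance with error at most $1/d$.

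Finite precision suffices. Each coordinate of a simulated input has density at most $\mathrm{poly}(d)$ and bounded second moment. With polynomially many extra digits, all digits read by the learner thus agree with those of the exact simulation, except with probability $O(1/d)$. Fixing the best choice of the internal randomness gives the circuit of alternative 1.

**Case 2: all these differences are at most $\alpha/(3r)$.** Then, for every program,
$$a_0(f)\ge2\alpha/3\ \text{ if }\mathrm{val}(r)=1,\qquad a_0(f)\le\alpha/3\ \text{ if }\mathrm{val}(r)=0.$$
Run $O(r/\alpha^2)$ independent copies of the $H_0$ experiment in parallel, and compare the average of $\hat yy$ with $\alpha/2$. This returns $\mathrm{val}(r)$ with error below $2^{-4r}$.

All random draws in $H_0$ can be made without knowing the program. The program enters a sample from link $j$ only through the bit $f_j(e)$, which decides which direction receives the draw from (3). There are at most $2^{4r}$ programs, so one choice of the randomness is correct for all of them. Hard-wire that choice, as in Adleman (1978).

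Each sample is now one of two stored vectors, selected by at most one truth-table bit. Every input bit of every copy of the learner is therefore a constant, a truth-table bit or its negation. The final count has depth $O(\log(r/\alpha))$. Together with Lemma 5, this gives alternative 2. ∎

### A.4 Proof of Theorem 4

Since $r\le d^{\varepsilon/400}$, both $d(r\log d)^{300}$ and $dr^{50}$ are below $d^{1+\varepsilon}$ for large $d$.

In (a), recovery implies prediction. Given a unit vector $\hat w$, output $\hat y$ with conditional mean $-\cos(\hat w\cdot x)$. Up to a vanishing error, an inner product and a lookup table do this in additional depth $O(\log d)$. With $s=\sqrt{\beta/(1+\beta)}\;\hat w\cdot v$, the advantage is
$$\tfrac12e^{-1/2}\big(1-e^{s^2/2}\cos s\big)\ \ge\ \tfrac12e^{-1/2}\big(1-e^{-s^4/12}\big).$$
So constant overlap with constant probability gives constant advantage.

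Apply Theorem 3 with $k=d-2r$ in (a), where alternative 1 uses at most $k^{2-\varepsilon/2}$ samples. Apply it with $k=r$ in (b), where $d=\mathrm{poly}(k)$. In both cases Assumption 1 forces alternative 2 for all large $d$.

Any language in $\mathsf P$ has circuits with fewer than $N^a$ nodes, for some $a$. Choose $d=N^{O(a/\varepsilon)}$ so that $\ell\ge N^a$. The language then has polynomial-size circuits of depth $D(d)+O(\log N)$. For polylogarithmic $D$, this contradicts the weak form of Assumption 2. For $D\le d^c$ with $c$ small enough, it contradicts the strong form. ∎

## B Dynamical analysis

Write $F(w)=\mathbb E[y\sigma(w\cdot x)]$ and $T=\eta n$. We measure time in units of $\eta t$, and $C,c$ denote positive constants. Given the component, label, levels and switches, the latents are independent, have bounded second moments, and at most one has nonzero mean. Hence
$$\sup_{\|e\|=1}\mathbb E(e\cdot x)^2\le C,\qquad \mathbb E\|x\|^2\le Cd. \tag{4}$$

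### B.1 Proof of Proposition 1

**Hermite expansion.** Let $m_j=w\cdot u_j$ and $\kappa=\beta/(1+\beta)$. Write $\mathrm{He}_k$ for the probabilists' Hermite polynomials. The ReLU has coefficients $\hat\sigma_k=\mathbb E[\sigma(g')\mathrm{He}_k(g')]=\varphi(0)\mathrm{He}_{k-2}(0)$ for $k\ge2$. In particular $\hat\sigma_2,\hat\sigma_6,\hat\sigma_{10}>0$ and $\hat\sigma_{12}<0$.

Each link or brake involves at most three latents, and its label-weighted likelihood ratio $L$ is bounded. For unit $w$, its contribution to $F$ per unit weight is
$$\sum_{\mathbf k}\hat\sigma_{|\mathbf k|}\,\frac{\mathbb E_{\mathcal N}[L\,\mathrm{He}_{\mathbf k}]}{\mathbf k!}\,m^{\mathbf k}.$$
The coefficients are at most $C\sqrt{|\mathbf k|!/\mathbf k!}\le C3^{|\mathbf k|/2}$, so the series converges near zero. It is even in each coordinate. A latent of level $\tau$ has $\mathbb E\,\mathrm{He}_{2k}(z)=(\tau^2\kappa)^k\mathrm{He}_{2k}(1)$, where
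$$\mathrm{He}_2(1)=0,\qquad \mathrm{He}_4(1)=-2,\qquad \mathrm{He}_{12}(1)=-12440.$$

For link $j$,
$$L=\tfrac14\psi_j(z_j)\prod_{a\in P(j)}\tfrac12\Big(\frac{d\mu}{d\mathcal N}(z_a)-1\Big).$$
Its series is therefore divisible by $m_j^2\prod_a m_a^4$, and the sign of $\psi_j$ makes the leading coefficient positive.

For a brake, $\mathbb E[(-1)^ii^k]$ vanishes for $k<6$ and is positive for $k=6$. Its series is therefore divisible by $m_j^{12}$, with negative leading coefficient.

Let $K_0,K_1,K_2,K$ be the reciprocals of the absolute values of these leading coefficients. With $X_j=m_j^2/\theta^2$, we obtain
$$F=F_0(m_r)+\theta^{70}\Big[\sum_{j\le r}(1+e_j)X_j\prod_{a\in P(j)}X_a^2-\sum_{j<r}(1+e_j')X_j^6\Big]. \tag{5}$$
Here $e_j,e_j'$ are analytic functions of the squared overlaps involved, and they vanish at zero.

The non-bulk weight is $\rho=O(r\theta^{58})$. For $s=\sqrt\kappa\,m$ with $0\le m\le1$, the bulk contributes
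$$F_0(m)=\tfrac{1-\rho}4\Big(\mathbb E\big|s\nu+\sqrt{1-s^2}\,g'\big|-\mathbb E|g'|\Big).$$
Differentiating gives
$$F_0'(m)=\tfrac{(1-\rho)\sqrt\kappa}{2}\int_0^{s/\sqrt{1-s^2}}t^2\varphi(t)\,dt\ \ge\ cm^3. \tag{6}$$

The drift of $m_j$ is $G_j=\mathbb E[g_t\cdot u_j\mid w_t]=\partial_jF-m_j\,m\cdot\nabla F$. Consider the region
$$\mathcal R=\{X_j\le2\text{ for all }j<r,\ \ |m_r|\le\theta^{18}\}.$$
There $|m\cdot\nabla F|\le Cr\theta^{70}$. By (5), $G_j=\Lambda_jm_j$, where for $j<r$
$$\frac{\Lambda_j}{2\theta^{68}}=\frac{\partial}{\partial X_j}\sum_iX_i\prod_{a\in P(i)}X_a^2-6X_j^5+O(r\theta^2). \tag{7}$$
For $j=r$, the term $-6X_j^5$ is replaced by a nonnegative one.

**Controlling the noise.** We separate drift and martingale terms, as in Ben Arous et al. (2021). Let
$$\Pi_t=\prod_{s<t}(1+\eta^2\|g_s\|^2)^{-1/2},\qquad M_{j,t}=m_{j,0}+\eta\sum_{s<t}G_j(w_s)/\Pi_s .$$
Since $g_s\perp w_s$, we have exactly
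$$m_{j,t}=\Pi_t(M_{j,t}+N_{j,t}),\qquad N_{j,t}=\eta\sum_{s<t}\frac{g_s\cdot u_j-G_j(w_s)}{\Pi_s}.$$

Here $T\sim\theta^{-70}$ and $\delta T\sim\theta^{10}$. By (4) and Markov's inequality, $\Pi_n\ge1-\theta$ with probability $1-o(1)$. For the martingale stopped when $\Pi_t<1/2$, Doob's inequality gives $\mathbb E\max_tN_{j,t}^2\le C\theta^{10}/d$.

Put $a_0=\theta^2/\sqrt d$. A union bound shows that, with probability $1-o(1)$, for all $j$ and all $t\le n$,
$$|N_{j,t}|\le\theta a_0,\qquad a_0\le|m_{j,0}|\le\theta .$$
We work on these events. Whenever $|M_j|\ge a_0/2$, we have $m_j=(1+O(\theta))M_j$. If the iterate also lies in $\mathcal R$, then
$$M_{j,t+1}=M_{j,t}\big(1+\eta\Lambda_j(1+O(\theta))\big). \tag{8}$$

**Going down the stairs.** We claim that $|m_r|>\theta^{18}$ at some time before $T_1=C_1r\theta^{-68}\log d$, for a large constant $C_1$. Until the earlier of these two times, the following bounds hold by induction on the step.

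First, $|M_j|\ge a_0/2$. Indeed, if $|M_j|\le a_0$, then $X_j=O(\theta^2)$ and (7) gives $\Lambda_j\ge-Cr\theta^{70}$. Over a time $T_1$, this shrinks $M_j$ only by a factor $\exp(-Cr^2\theta^2\log d)=1-o(1)$.

Second, $X_j\le2$ for $j<r$. Each stair is a parent of at most two others, so the derivative in (7) is at most $16+2\cdot32=80$ on $\mathcal R$. For $X_j\ge1.9$ we have $6X_j^5>148$, and thus $\Lambda_j<0$. By (8), $X_j\le1.9+o(1)$.

Now suppose that all parents of $j$ satisfy $X_a\ge1/50$ from some time onwards. Whenever $X_j\le1/40$,
$$\Lambda_j\ge2\theta^{68}\big(50^{-4}-6\cdot40^{-5}-o(1)\big)\ge c\theta^{68}.$$
By (8), $X_j$ reaches $1/40$ within a further time $C\theta^{-68}\log d$, and then stays above $1/50$. If the claim failed, induction on $j$ would give $X_r\ge1/40$ before $T_1$. This contradicts $|m_r|\le\theta^{18}$.

**Recovering the cumulant spike.** By (4), everywhere on the sphere,
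$$G_r=F_0'(m_r)(1-m_r^2)+O(\rho).$$
Since $\rho=o(\theta^{54})$, (6) gives $\mathrm{sign}(m_r)G_r\ge c\theta^{54}$ whenever $\theta^{18}/2\le|m_r|\le1-\theta$. So $|M_r|$ increases at this rate until $|m_r|>1-\theta$, which takes time $O(\theta^{-54})$. Afterwards $|M_r|$ can decrease only while $|m_r|>1-\theta$, and by at most $C\eta$ per step. As $T_1+O(\theta^{-54})=o(T)$, we conclude that $|m_{r,n}|\ge1-O(\theta)$. ∎

### B.2 Proof of Proposition 2

We take $r$ large. The symbol $\approx$ denotes equality up to $O(e^{-cr^2})$, both in value and in gradient.

**The profile $R$.** As a convolution of log-concave functions, $R$ is log-concave. Without the truncation of $\lambda$, it would be a Gaussian bump of variance $r^4$ centred at $r$. Gaussian tail bounds therefore give
$$R(t)\approx\exp\Big(\frac t{r^3}-\frac{t^2}{2r^4}\Big)\ \text{ on }\Big[-\frac r8,\frac{9r}8\Big],\qquad R\approx0\ \text{ outside }\Big[-\frac r3,\frac{4r}3\Big]. \tag{9}$$
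Moreover $R\le1+O(r^{-2})$, $h^r=1+O(1/r)$ and $\int\lambda\le r$.

Put $\tilde R(p)=R(r+p)/h$. By (9) and log-concavity,
$$(\log R)'(q)\ge\frac1{4r^3}\quad(q\le 2r/3), \tag{10}$$
$$-\mathrm{sign}(p)(\log\tilde R)'(p)\ge\frac{\min(|p|,1)}{2r^4}\quad(|p|\ge r^{-3}). \tag{11}$$

The identity $\mathbb E[\sigma(tg')\sigma(\xi g')]=A(t-\xi)$ gives
$$\mathbb E[\psi_j(g')\sigma(\xi g')]=\frac{R(\xi)-A(\xi)}{2r}.$$
Taking $\xi=0$ shows that $\int\psi_j\varphi=0$. Also $|\psi_j|\le(\sqrt2\,r+1)/(2r)\le1$, so the model is well defined.

**The population loss.** Let $\xi=U^\top w$ and $w_\perp=w-U\xi$. The characteristic function of $\mu$ is
$$\chi(t)=\frac{\sum_ib^{i^2}A(t-ir)}{\sum_ib^{i^2}A(ir)}.$$
Thus $\chi\approx A$ on $|t|\le2r/3$, and $\chi(t)\approx bA(t-r)$ on $|t-r|\le2r/3$.

The function $F$ is the real part plus the imaginary part of $\mathbb E[ye^{\mathrm iw\cdot x}]$. Set $\Phi=r^3F$ and $B=\chi-A$. Summing over the components gives
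$$\Phi(w)=e^{-\|w_\perp\|^2/2}\Big[\prod_iA(\xi_i)+\sum_{j=1}^rE_j+Mb^{-r}B(\xi_r)\prod_{i<r}\chi(\xi_i)\Big],$$
where $M=(1+o(1))r^3/2$ and
$$E_j=(h/b)^{j-1}(R-A)(\xi_j)\prod_{a\in P(j)}B(\xi_a)\prod_{i<j,\ i\notin P(j)}\chi(\xi_i)\prod_{i>j}A(\xi_i).$$

For $0\le j\le r$, let $w^{(j)}=r\sum_{i\le j}u_i$ and
$$\mathcal K_j=\{w:\|U^\top(w-w^{(j)})\|_\infty\le2r/3\},\qquad \mathcal K=\bigcup_j\mathcal K_j.$$
On $\mathcal K_j$, write $p=\xi_j-r$ and $q=\xi_{j+1}$. Let $\omega$ collect all other coordinates of $w-w^{(j)}$, including $w_\perp$. For $j=0$ we set $p=0$, and for $j=r$ there is no $q$.

On $\mathcal K_j$, the terms $E_i$ with $i<j$ contain the factor $A(\xi_j)\approx0$, as does the first product when $j\ge1$. The terms with $i>j+1$ contain $B(\xi_{i-1})\approx0$. The bulk term is negligible unless $j=r$. Hence, for $j<r$,
$$\Phi\approx h^je^{-\|\omega\|^2/2}f(p,q),\qquad f(p,q)=\tilde R(p)A(q)+A(p)(R-A)(q), \tag{12}$$
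while on $\mathcal K_r$,
$$\Phi\approx e^{-\|\omega\|^2/2}\big(h^r\tilde R(p)+MA(p)\big). \tag{13}$$

**Lemma 7.** *Let $w\in\mathcal K$ and $\Phi(w)\ge0.9$. Then the unit ball around $w$ lies in $\mathcal K$. If also $\|\nabla\Phi(w)\|\le r^{-7}$, then $\|w-w^{(r)}\|\le r^{-2}$.*

*Proof.* First let $w\in\mathcal K_j$ with $j<r$. We have
$$f\le1-(1-A(p))(1-A(q))+o(1),\qquad (1-A(1))^2>0.15.$$
So $\Phi\ge0.9$ forces
$$f\ge0.89,\qquad e^{-\|\omega\|^2/2}\ge0.89,\qquad \min(|p|,|q|)<1.$$
By (9), it also forces $p<r/2$ and $q>-r/2$.

All latent coordinates of $w$ are then within $r/2$ of those of one vertex. This vertex is $w^{(j-1)}$ if $p<-r/2$, it is $w^{(j+1)}$ if $q>r/2$, and it is $w^{(j)}$ otherwise. For $j=r$, (13) gives $\|\omega\|=O(\sqrt{\log r})$ and $p<r/2$, with the same conclusion. This proves the first claim.

For $j<r$, we bound the gradient from below in three cases.

*Case $|p|\le r^{-2}$.* Here $\tilde R(p)$ and $A(p)$ equal $1+O(r^{-4})$, so $R(q)\ge0.88$. By (10),
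$$\partial_qf=A(p)R'(q)-qA(q)\big(\tilde R(p)-A(p)\big)\ge cr^{-3}.$$

In the remaining two cases we use
$$-\mathrm{sign}(p)\,\partial_pf=-\mathrm{sign}(p)\tilde R'(p)A(q)+|p|A(p)(R-A)(q). \tag{14}$$

*Case $|p|>r^{-2}$ and $|q|>1$.* The first term of (14) is nonnegative by (11). Also $A(p)(R-A)(q)=f-\tilde R(p)A(q)\ge1/4$. So (14) is at least $r^{-2}/4$.

*Case $|p|>r^{-2}$ and $|q|\le1$.* We have $\tilde R(p)\ge1/2$. This follows from (9) if $|p|\le r/8$, and from $f\ge0.89$ otherwise. By (9) again,
$$(R-A)(q)\ge qr^{-3}+q^2/4-O(e^{-cr^2})\ge-2r^{-6}.$$
Since $|p|A(p)\le\min(|p|,1)$, (11) shows that (14) is at least
$$\min(|p|,1)\,(cr^{-4}-2r^{-6})\ge c'r^{-6}.$$

A gradient of norm at most $r^{-7}$ is therefore possible only on $\mathcal K_r$. There, (13) and (11) give $\|\nabla_\omega\Phi\|\ge0.8\|\omega\|-O(e^{-cr^2})$, and $|\partial_p\Phi|\ge cr^{-6}$ whenever $|p|\ge r^{-2}/2$. The second claim follows. ∎

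**Following the ridge.** We use the standard descent estimate for SGD (Ghadimi and Lan, 2013). By (4), the gradient and Hessian of $F$ are bounded in norm by a constant. Taylor expansion gives
$$F(w_t)=F(w_0)+\eta\sum_{s<t}\|\nabla F(w_s)\|^2+\mathcal E_t .$$
The error $\mathcal E_t$ consists of a martingale with total variance at most $C\eta^2n$, and of remainders whose absolute sum has mean at most $C\eta^2dn$.

Here $T=r^{21}$ and $\eta^2dn=r^{-8}$, so $\mathbb E\max_t|\mathcal E_t|\le Cr^{-4}$. With probability $1-O(1/r)$, we thus have $\max_t|\mathcal E_t|\le r^{-3}/25$, and every step has length at most 1.

On this event, $\Phi(w_t)\ge\Phi(w_0)-1/25\ge0.9$ for all $t$. Lemma 7 and induction show that all iterates lie in $\mathcal K$.

Some iterate has $\|\nabla\Phi\|\le r^{-7}$. Otherwise $F$ would increase by at least $Tr^{-20}-1=r-1$, whereas $|F|\le\sqrt2$. At that iterate, Lemma 7 and (13) give $\Phi\ge M-1$. Hence $\Phi(w_n)\ge M-2$.

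By (12) and (13), $\Phi(w)\le2+Me^{-\|w-w^{(r)}\|^2/2}$ on $\mathcal K$. Therefore
$$\|w_n-w^{(r)}\|=O(r^{-3/2}).$$

**Test error.** For a bulk sample with $y=1$,
$$\mathbb E\cos(w_n\cdot x)=e^{-\|w_\perp\|^2/2}\prod_j\chi(\xi_j)=1-O(1/r).$$
Since $(\sigma(t)-1)^2\le4(1-\cos t)$, Markov's inequality bounds the error on this class by $O(r^{-1/2})$.

For a bulk sample with $y=-1$, the variable $w_n\cdot x$ contains the independent Gaussian $\xi_rz_r$, with $\xi_r\ge1$. It therefore has bounded density modulo $2\pi$. As $\sigma$ crosses the value 1 with nonzero slope, the error on this class is $O(r^{-1/4})$. The remaining components have total weight $O(1/r)$. ∎

## References

- Abbe, Boix-Adserà, Brennan, Bresler, Nagaraj (2021). The staircase property: how hierarchical structure can guide deep learning. *NeurIPS*.
- Abbe, Boix-Adserà, Misiakiewicz (2022). The merged-staircase property. *COLT*.
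- Abbe, Sandon (2020). On the universality of deep learning. *NeurIPS*.
- Adleman (1978). Two theorems on random polynomial time. *FOCS*.
- Bardone, Goldt (2024). Sliding down the stairs: how correlated latent variables accelerate learning with neural networks. *ICML*.
- Barzilai, Shamir (2026). Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704.
- Ben Arous, Gheissari, Jagannath (2021). Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*.
- Bitansky, Goldwasser, Jain, Paneth, Vaikuntanathan, Waters (2016). Time-lock puzzles from randomized encodings. *ITCS*.
- Bruna, Regev, Song, Tang (2021). Continuous LWE. *STOC*.
- Carmon, Duchi, Hinder, Sidford (2020). Lower bounds for finding stationary points I. *Mathematical Programming*.
- Chatziafratis, Roughgarden, Wang (2019). On the computational power of online gradient descent. *COLT*.
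- Damian, Lee, Bruna (2025). The generative leap. arXiv:2506.05500.
- Dandi, Krzakala, Loureiro, Pesce, Stephan (2024). How two-layer neural networks learn, one (giant) step at a time. *JMLR*.
- Daniely, Feldman (2019). Locally private learning without interaction requires separation. *NeurIPS*.
- Ghadimi, Lan (2013). Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*.
- Huang, Mossel (2025). Optimal low degree hardness for broadcasting on trees. arXiv:2502.04861.
- Jia, Vijayaraghavan (2026). Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594.
- Lindell, Pinkas (2009). A proof of security of Yao's protocol for two-party computation. *Journal of Cryptology*.
- Moitra, Mossel, Sandon (2020). Parallels between phase transitions and circuit complexity? *COLT*.
- Nemirovski (1994). On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*.
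- Ren, Wang, Lee (2026). Algorithmic separation between constant-depth and logarithmic-depth neural networks. arXiv:2607.25200.
- Székely, Bardone, Gerace, Goldt (2024). Learning from higher-order correlations, efficiently. *NeurIPS*.
- Troiani, Dandi, Defilippis, Zdeborová, Loureiro, Krzakala (2024). Fundamental computational limits of weak learnability in high-dimensional multi-index models. arXiv:2405.15480.
- Valiant (1976). Universal circuits. *STOC*.
- Vitter, Lin (1992). Learning in parallel. *Information and Computation*.
- Yao (1986). How to generate and exchange secrets. *FOCS*.
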